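\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fn}{\mathfrak n}
\newcommand{\inv}{\mathrm{inv}}

\title{On the minimax estimation of the jump coefficient of a\\
self-exciting jump-diffusion with unobserved jump times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

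\begin{abstract}
We study a one-dimensional diffusion whose jumps are triggered by a multivariate Hawkes process and have size $a(X_{t-})$. The data are $n$ values of the process, taken with a step $\Delta$ that may be any power $n^{-p}$, $0<p<1$. The drift, the volatility, the Hawkes parameters and the jump times are unknown. Whether $a$ can be estimated from such data was left open by Amorino, Dion-Blanc, Gloter and Lemler. For coefficients of regularity $s\ge2$ and $a$ bounded away from zero, we find the exact minimax rate in uniform norm. With $\bar n=n/\log n$, it is
$(\bar n\Delta)^{-s}\vee\bar n^{-s/(2s+1)}\vee(\Delta^2/\bar n)^{s/(2s+5)}$.
When the jump map $x\mapsto x+a(x)$ is invertible, the last term becomes $(\Delta/\bar n)^{s/(2s+3)}$. One estimator reaches both rates, without knowing $s$ or whether the map is invertible.

Finally, we locate the step at which the jump times start to matter. Observing them does not change the rate for $\Delta\le\bar n^{-2/(2s+1)}$, and it improves the rate over the general class for every step of larger order.

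\medskip\noindent
Jump diffusion, Hawkes process, Jump coefficient, Minimax rate, Inverse problem, Adaptation\\
AMS: 62G05, 62C20, 62M05, 60G55
\end{abstract}

\section{Introduction}

This article is concerned with the equation
\begin{equation}\label{model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t-})\,d\bar N_t,\qquad \bar N=\sum_{j=1}^MN^{(j)},
\end{equation}
proposed by Dion, Lemler and L\"ocherbach \cite{DLL}. The Brownian motion $W$ and the $M$-dimensional Hawkes process $N$ are independent. Our data are $Y_i=X_{i\Delta}$, $0\le i\le n$, where $\Delta$ is small and $T=n\Delta$ is large. We ask how accurately the function $a$ can be recovered from these data alone.

\subsection{Motivation and state of the art}

Equation \eqref{model} describes the membrane potential of a neuron receiving the spikes of a network \cite{DL}, and related equations describe contagion between asset prices \cite{ACL}. The function $a$ is the response of the system to one event, and it is the only link between $N$ and $X$. The events themselves are often not recorded.

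The drift is estimated in \cite{DL}, and the invariant density, from a continuous record, in \cite{ADGL2}. Our starting point is the work of Amorino, Dion-Blanc, Gloter and Lemler \cite{ADGL}. They estimate $\sigma^2$ and $g=\sigma^2+a^2f$, where $f(x)$ is the conditional mean of the total intensity given $X_t=x$. They reach $a^2$ by dividing by an estimator of $f$, which requires the jump times and whose risk they do not bound. Up to arbitrarily small powers, their bound on the error for $g$ is $T^{-s/(2s+1)}+\Delta^{1/2}$ under regularity $s$. In their Section~7 they leave open the estimation of $a$ when the jump times are unknown. For L\'evy-driven equations, methods based on conditional moments are developed in \cite{BN,Sch}.

A second line of work estimates the jumps one at a time. Thresholding recovers each of them with an error of order $\sqrt\Delta$ \cite{Man}, and Cl\'ement, Delattre and Gloter \cite{CDG} prove that this is efficient when the jump map is invertible. Regressing the thresholded increments on the state leaves a bias of order $\Delta$, which is harmless if $n\Delta^2\le1$. The real difficulty lies in larger steps, where the position just before the jump is not known accurately enough. The problem then resembles regression with Berkson errors \cite{DHQ,PBH}. Here, however, the law of the errors depends on the unknown $b$ and $\sigma$ and on the hidden intensity.

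\subsection{Main contribution}

We determine the minimax rate for $a$, including logarithmic factors, for all polynomial sampling steps (Theorems \ref{th:up} and \ref{th:low}). There are three regimes, displayed in Table \ref{tab}. For very small steps, the accuracy is limited by the gaps between the roughly $T$ positions from which $X$ jumps. For intermediate steps, $a$ is estimated as in a regression with $n$ observations, although only about $n\Delta$ jumps occur. These two regimes have a counterpart in regression with small noise \cite{DNPPS}.

Beyond $\Delta_*=(\log n/n)^{2/(2s+1)}$, the optimal resolution is finer than $\sqrt\Delta$ and the problem is ill-posed, even though all jumps are detected. The degree of ill-posedness depends on the jump map. It equals two in general, and one when the map is invertible. Ill-posedness is familiar for diffusions sampled with a fixed step \cite{GHR}; here it appears at high frequency. Theorem \ref{th:times} shows that $\Delta_*$ is also the step beyond which knowing the jump times improves the rate. To our knowledge, no minimax rate was available for this coefficient, even for a Poisson driver, which our results include.

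The estimator follows Nemirovski's principle \cite{Nem}, see also \cite{DK}: among the coefficients whose residuals are small on all intervals, take the smoothest. Centring residuals by exact transition operators is classical \cite{BS}, and is used for jump-diffusions in \cite{AG}. Three further ingredients are needed. We build residuals that are centred, to any given order in $\Delta$, for \emph{every} value of the hidden intensity, so that neither $f$ nor the Hawkes parameters are estimated. We prove stability estimates for the resulting nonlinear inverse problem at scales below $\sqrt\Delta$. For the lower bounds, we reveal the genealogy of the Hawkes process, which makes the sampling intervals independent while keeping the jump times hidden.

\subsection{Plan of the paper}

Section \ref{s:frame} sets the framework. The estimator and its risk are presented in Section \ref{s:est}. Section \ref{s:opt} contains the lower bounds and the comparison with observed jump times, and Section \ref{s:disc} discusses what is not covered. The main results are proved in Section \ref{s:proofs} and the technical lemmas in Appendix \ref{s:app}.

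\section{Framework and Assumptions}\label{s:frame}

\subsection{The Hawkes process}

We take $N$ stationary on $\R$, with intensities
\[
\lambda^{(j)}_t=\zeta_j+\sum_{k=1}^Mc_{jk}\int_{(-\infty,t)}e^{-\alpha(t-u)}\,dN^{(k)}_u .
\]

\begin{ass}[Kernels]\label{a1}
We have $\alpha>0$, $\zeta_j>0$ and $c_{jk}\ge0$, and the spectral radius of $(c_{jk}/\alpha)$ is less than $1$.
\end{ass}

These parameters are fixed and unknown. We write $|\lambda|=\sum_j\lambda^{(j)}$. There is a vector $\mathbf e$ with positive entries such that $\sum_j\mathbf e_jc_{jk}<\alpha\mathbf e_k$ for all $k$. Applying the generator to powers of $\langle\mathbf e,\lambda\rangle$ shows that $\lambda$ has moments of all orders, and that the conditional mean of $(1+|\lambda_{t+u}|)^p$ given the past at $t$ is at most $C_p(1+|\lambda_{t+}|)^p$. By successive conditioning, the factorial moment measures of $\bar N$ have bounded densities.

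We also use the cluster representation \cite{HO}. Immigrants of type $j$ arrive at rate $\zeta_j$, and a point of type $k$ at time $t$ has children of type $j$ at rate $c_{jk}e^{-\alpha(u-t)}$, $u>t$. All clusters are finite.

\subsection{Model Assumptions}

For $u>0$, let $\underline u$ be the largest integer strictly less than $u$. We denote by $\|f\|_{C^u}$ the maximum of $\|f^{(k)}\|_\infty$, $k\le\underline u$, and of
$\sup_{0<|x-y|\le1}|f^{(\underline u)}(x)-f^{(\underline u)}(y)|/|x-y|^{u-\underline u}$.
This quantity is nondecreasing and left-continuous in $u$. Fix $L\ge1$ and a compact interval $A$ of positive length, and put $\|f\|_A=\sup_A|f|$.

\begin{ass}[Coefficients]\label{a2}
For some $s\ge2$, the triple $\theta=(b,\sigma,a)$ belongs to the set $\Theta_s$ defined by
\[
\|a\|_{C^s},\ \|\sigma\|_{C^s},\ \|b'\|_{C^{s-1}},\ |b(0)|\le L,\qquad
\sigma\ge\frac1L,\qquad |a|\ge\frac1L,\qquad xb(x)\le L-\frac{x^2}L .
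\]
\end{ass}

The \emph{jump map} is $\phi(x)=x+a(x)$. It may fold the line or be constant on an interval. We call \emph{invertible} the subclass
\[
\Theta_s^{\inv}=\{\theta\in\Theta_s:\ |\phi'|\ge1/L\text{ on }A\}.
\]

\begin{ass}[Observations]\label{a3}
The process $(X,\lambda)$ is stationary, and $n^{\gamma-1}\le\Delta\le n^{-\gamma}$ for a fixed, arbitrarily small $\gamma\in(0,1/2)$.
\end{ass}

We refer to \cite{DLL} for the stationary regime. Time runs over $\R$, and $(\cF_t)$ is the filtration of $X$, $N$ and the increments of $W$. The increments of $W$ after $t$ are independent of $\cF_t\vee\sigma(N)$.

We use the following notation throughout:
\[
\eps=\sqrt\Delta,\qquad K=\lceil3/\gamma\rceil,\qquad \cI=\{0,K,2K,\dots\}\cap[0,n-K],\qquad I_r=[-rL',rL'],
\]
where $L'=L+\max_{x\in A}|x|$. Thus $A\subset I_1$ and $\phi(I_r)\subset I_{r+1}$. \emph{Bin} $i$ is the time interval $(i\Delta,(i+1)\Delta]$. A \emph{grid interval} is a half-open interval with endpoints in $n^{-10}\mathbb Z$. The constants $c,C>0$ vary from line to line and do not depend on $n$, $\Delta$ or $\theta\in\Theta_s$. An event holds \emph{with high probability} if its probability is at least $1-C/n$.

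\subsection{Ergodicity and moments}

The next lemma, proved in the Appendix, contains all that we need about the long-time behaviour of $X$.

\begin{lemma}\label{l:erg}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item The moments of $X_0$ of any given order are bounded.
\item With high probability, every grid interval $J\subset I_8$ with $|J|\ge C\log n/T$ contains at least $cn|J|$ of the points $Y_i$, $i\in\cI$.
\item There is an event $E_0\in\sigma(N)$ of positive probability, not depending on $\theta$, on which the conditional law of $X_0$ given $N$ dominates $c$ times the uniform law on $[0,1]$.
\end{enumerate}
\end{lemma}

\section{Estimation procedure of the jump function}\label{s:est}

We first recognise the bins containing zero or one jump. We then attach residuals to each candidate $\theta$, and select a candidate through these residuals.

\subsection{Residuals}

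For $i\in\cI$, let $D_i^\circ$ be the indicator that bin $i$ contains no jump. For $0\le j<K$, let $D_{i,j}$ be the indicator that the bins $i,\dots,i+K-1$ contain exactly one jump in total, and that it lies in bin $i+j$.

Declare bin $l$ \emph{empty} if $|Y_{l+1}-Y_l|\le1/(2L)$. Declare it \emph{single} if it is not declared empty and
\[
|Y_{l+1}-Y_l|\le\frac1{2L}+\min\Big\{|Y_{k+1}-Y_k|:\ k\text{ not declared empty},\ |Y_k-Y_l|\le\frac1{8L^2}\Big\}.
\]

\begin{lemma}\label{l:det}
Under Assumptions \ref{a1}--\ref{a3}, with high probability these declarations give the correct values of $D_i^\circ$ and $D_{i,j}$ for all $j$ and all $i\in\cI$ such that $Y_i\in I_6$.
\end{lemma}

The estimator uses the declared values, and we keep the same notation for them.

Fix a smooth compactly supported function $\chi$ equal to $1$ on $I_8$, and put $g_k(x)=x^k\chi(x)$ for $k=1,2$. Given $\theta\in\Theta_2$, let $(P_t)$ be the semigroup generated by $\cL=\frac12\sigma^2\partial^2+\chi b\,\partial$. The transition over a bin with one jump, at relative position $v\in(0,1)$, is described by
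\[
G_vF=P_{v\Delta}\big[(P_{(1-v)\Delta}F)\circ\phi\big].
\]
Let $\pi_0,\dots,\pi_{K-1}$ be the polynomials of degree less than $K$ such that $\int_k^{k+1}\pi_j=\one_{j=k}$ for $0\le k<K$. Note that $\sum_j\pi_j=1$. We set $\Gamma_jF=\int_0^1\pi_j(v)G_vF\,dv$ and define
\begin{equation}\label{res}
\xi_i^\circ(F)=D_i^\circ\big(F(Y_{i+1})-P_\Delta F(Y_i)\big),\qquad
\xi_i(F)=D_{i,0}F(Y_{i+1})-\sum_{j=0}^{K-1}D_{i,j}\,\Gamma_jF(Y_i).
\end{equation}
The terms $j\ge1$ remove the hidden intensity. The conditional density of the position of the jump depends on $\lambda_{i\Delta}$, but it is almost a polynomial over $K$ bins. It is therefore almost determined by the conditional means of the observable variables $D_{i,j}$.

\subsection{Adaptive estimator}

We write $\sum_J$ for the sum over the $i\in\cI$ such that $Y_i\in J$, and
\[
n_J^\circ=\sum\nolimits_JD_i^\circ,\qquad n_J=\sum\nolimits_JD_{i,0},\qquad\rho(x)=\sqrt{x\log n}+\log n .
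\]
A candidate $\theta\in\Theta_2$ is \emph{accepted} if, for all grid intervals $J,J'\subset I_6$ with $|J'|\le\eps$,
\begin{gather}
\Big|\sum\nolimits_J\xi_i^\circ(g_k)\Big|\le\kappa\eps\rho(n_J^\circ),\quad k=1,2,\tag{T1}\\
\Big|\sum\nolimits_J\xi_i(g_1)\Big|\le\kappa\eps\rho(n_J),\tag{T2}\\
\Big|\sum\nolimits_J\xi_i^\circ(\one_{J'})\Big|\le\kappa\rho(n_J^\circ|J'|/\eps),\qquad
\Big|\sum\nolimits_J\xi_i(\one_{J'})\Big|\le\kappa\rho(n_J|J'|/\eps).\tag{T3}
\end{gather}

\begin{proposition}\label{p:acc}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that $\kappa$ exceeds a constant depending only on $L$, $\gamma$, $A$ and $\chi$. With high probability the true $\theta$ is accepted and, for all grid intervals $J\subset I_8$ and all $j$,
\begin{gather}
\Big|\sum\nolimits_J(D_{i,j}-D_{i,0})\Big|\le C\big(\rho(n_J)+\Delta n_J\big),\label{cnt1}\\
n_J^\circ\ge cn|J|\quad\text{and}\quad n_J\ge cT|J|\ge\log n\qquad\text{if }|J|\ge C\log n/T.\label{cnt2}
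\end{gather}
\end{proposition}

We fix such a $\kappa$. The estimator $\widehat\theta=(\widehat b,\widehat\sigma,\widehat a)$ is an accepted candidate that maximises the regularity $s(\theta)=\sup\{s:\theta\in\Theta_s\}$. If there is none, we set $\widehat a=1$. For locally uniform convergence, $\Theta_2$ is compact, the residuals are continuous and $s(\cdot)$ is upper semicontinuous. Hence a maximiser exists, and it can be chosen measurably \cite{BP}.

For $\nu=0,1,2$, let $h_\nu$ be the solution of
\begin{equation}\label{hnu}
nh^{2s+1}\min(1,h^2/\Delta)^\nu=\log n,\qquad\text{and put}\qquad R_\nu=\max\Big(\frac{\log n}T,\,h_\nu\Big)^s.
\end{equation}
With $\bar n=n/\log n$, we have $h_\nu=\bar n^{-1/(2s+1)}\vee(\Delta^\nu/\bar n)^{1/(2s+2\nu+1)}$.

\begin{theorem}\label{th:up}
Suppose that Assumptions \ref{a1} and \ref{a3} hold. For every $s\ge2$,
\[
\sup_{\theta\in\Theta_s}\E_\theta\|\widehat a-a\|_A\le CR_2,\qquad
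\sup_{\theta\in\Theta_s^{\inv}}\E_\theta\|\widehat a-a\|_A\le CR_1 .
\]
\end{theorem}

\paragraph{Rates of convergence.}
The rates are collected in Table \ref{tab}. For every admissible step they are smaller, by a power of $n$, than $T^{-s/(2s+1)}+\Delta^{1/2}$. For instance, if $s=2$ and $\Delta=n^{-1/2}$, we obtain $\bar n^{-2/5}$ in place of $n^{-1/5}$.

The last line has the following explanation. Averaging the heat semigroup over the unknown jump time smooths by two derivatives, and this is what the conditional mean in (T2) loses. If $\phi$ is invertible, the density of the position after the jump involves $a'$ through a Jacobian, and (T3) regains one derivative.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Step & General jump map & Invertible jump map\\ \hline
$\Delta\le\bar n^{-2s/(2s+1)}$ & $(\bar n\Delta)^{-s}$ & $(\bar n\Delta)^{-s}$\\
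$\bar n^{-2s/(2s+1)}\le\Delta\le\Delta_*$ & $\bar n^{-s/(2s+1)}$ & $\bar n^{-s/(2s+1)}$\\
$\Delta\ge\Delta_*$ & $(\Delta^2/\bar n)^{s/(2s+5)}$ & $(\Delta/\bar n)^{s/(2s+3)}$
\end{tabular}
\caption{Minimax rates for $a$, with $\bar n=n/\log n$ and $\Delta_*=\bar n^{-2/(2s+1)}$.}
\label{tab}
\end{table}

\section{Optimality and the role of the jump times}\label{s:opt}

In this section $s\ge2$ is fixed, and $L$ exceeds a constant depending only on $s$, $\gamma$ and $A$.

\begin{theorem}\label{th:low}
Suppose that Assumptions \ref{a1} and \ref{a3} hold. For $n$ large enough,
\[
\inf_{\check a}\sup_{\theta\in\Theta_s}\E_\theta\|\check a-a\|_A\ge cR_2,\qquad
\inf_{\check a}\sup_{\theta\in\Theta_s^{\inv}}\E_\theta\|\check a-a\|_A\ge cR_1,
\]
where the infima run over all estimators based on $Y_0,\dots,Y_n$.
\end{theorem}

The proof uses a single pair $(b,\sigma)$ and works for any fixed Hawkes parameters. Ignorance of these objects therefore costs nothing in the minimax rate. Ignorance of the jump times can have a cost.

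\begin{theorem}\label{th:times}
Suppose that Assumptions \ref{a1} and \ref{a3} hold, and that $N$ is also observed on $[0,T]$.
\begin{enumerate}
\item If $\Delta\le\Delta_*$, the bounds of Theorem \ref{th:low} remain true.
\item For every $\Delta$, there is an estimator whose risk is at most $CR_1$ on the whole class $\Theta_s$.
\end{enumerate}
\end{theorem}

Consider the ratio of the minimax risks on $\Theta_s$ without and with the jump times. It is bounded for $\Delta\le\Delta_*$. It tends to infinity whenever $\Delta/\Delta_*\to\infty$, because $R_2/R_1$ is then a positive power of $\Delta/\Delta_*$.

\section{Discussion}\label{s:disc}

The jump coefficient, including its sign, can be estimated from the discrete path alone, and the conditional intensity $f$ plays no part in its rate.

Our assumptions are stronger than those of \cite{ADGL} in some respects. The main one is the lower bound on $|a|$. Near a zero of $a$ the jumps are masked by the Brownian increments, and we do not treat this case. We also take a regular grid with a polynomial step, and we give $b$ and $\sigma$ the same regularity as $a$. A fixed step is not covered, and we do not identify the exact rate with observed jump times when $\Delta>\Delta_*$.

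The estimator depends on $L$ and $\gamma$, and it is defined by a nonconvex problem. An efficient algorithm for the third regime remains to be found.

\section{Proofs}\label{s:proofs}

Throughout, $n$ is large. Since $\Delta\le n^{-\gamma}$, terms of order $n^Ce^{-c/\eps}$ are smaller than any power of $1/n$. We call them \emph{negligible}.

\subsection{Proof of Proposition \ref{p:acc} and Lemma \ref{l:det}}

We first prove the proposition with the true indicators. Write $\E_i$ for the expectation given $\cF_{i\Delta}$, and $\lambda^{(k)}(u)=\zeta_k+(\lambda^{(k)}_{i\Delta}-\zeta_k)e^{-\alpha u}$. The conditional probability that the bins $i,\dots,i+K-1$ contain exactly one jump, at a time in $(i+dv)\Delta$, is $w_i(v)\,dv$, where
\[
w_i(v)=\Delta\,e^{-\int_0^{K\Delta}|\lambda(u)|du}\sum_k\lambda^{(k)}(v\Delta)
\exp\Big(-\sum_j\frac{c_{jk}}\alpha\big(1-e^{-\alpha(K-v)\Delta}\big)\Big).
\]
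Put $p_i=\E_iD_{i,0}=\int_0^1w_i$. The first exponential does not depend on $v$, and $0\le\lambda^{(k)}(u)-\zeta_k\le\lambda^{(k)}(u)$. Hence $|w_i^{(l)}|\le C\Delta^lp_i$ on $[0,K]$ for $l\le K$, \emph{whatever the value of} $\lambda_{i\Delta}$. The map $w\mapsto\sum_j\pi_j\int_j^{j+1}w$ preserves polynomials of degree less than $K$. Taylor's formula thus gives
\begin{equation}\label{wi}
w_i=p_i(1+O(\Delta)),\qquad w_i-\sum_j\pi_j\,\E_iD_{i,j}=O(\Delta^K)=O(n^{-3}).
\end{equation}
A path that starts in $I_6$ and jumps at most once leaves $I_8$ during a bin with negligible probability. Since $N$ and $W$ are independent, for $Y_i\in I_6$ and $\|F\|_\infty\le C$ the mean $\E_i\xi_i^\circ(F)$ is negligible. Up to a negligible term, we also have
\[
\E_i\xi_i(F)=\int_0^1\Big(w_i(v)-\sum_j\pi_j(v)\E_iD_{i,j}\Big)G_vF(Y_i)\,dv=O(n^{-3}).
\]

We use Bernstein's inequality in the following form. Let $Z_i$, $i\in\cI$, be $\cF_{(i+K)\Delta}$-measurable, with $\E_i|Z_i|^k\le k!\,C_0^kv_i$ for $k\ge2$, where $v_i\in[0,2]$ is $\cF_{i\Delta}$-measurable. Then, with probability at least $1-n^{-50}$,
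\begin{equation}\label{bern}
\Big|\sum(Z_i-\E_iZ_i)\Big|\le C\rho\Big(\sum v_i\Big),
\end{equation}
where $C$ depends only on $C_0$. Indeed, $\exp(u\sum(Z_i-\E_iZ_i)-Cu^2\sum v_i)$ is a supermartingale for $|u|\le c$, and one takes a union bound over $u=\pm c2^{-l}$, $0\le l\le\log_2n$. There are $O(n^{40})$ pairs of grid intervals, so we may apply \eqref{bern} to all of them at once.

Let $V_J=\sum_Jp_i$. Taking $Z_i=\one_J(Y_i)D_{i,j}$ and using \eqref{wi}, we obtain $|n_J-V_J|\le C\rho(V_J)$, hence $\rho(V_J)\asymp\rho(n_J)$, and then \eqref{cnt1}. The same comparison holds for $n_J^\circ$, with $p_i^\circ=\E_iD_i^\circ$ in place of $p_i$. With high probability $\max_i|\lambda_{i\Delta}|\le1/\Delta$, and then $p_i\ge c\Delta$ and $p_i^\circ\ge c$. Lemma \ref{l:erg} now gives \eqref{cnt2}.

Because $\int_0^1\pi_j=\one_{j=0}$, subtracting the constant $\phi(Y_i)$ from $g_1$ does not change $\xi_i(g_1)$. Given a single jump in bin $i$, the variable $(Y_{i+1}-\phi(Y_i))/\eps$ has Gaussian tails, and $|G_vg_1-\phi|\le C\eps$ on $I_6$. So \eqref{bern} applies to $\xi_i(g_1)/\eps$ with $v_i=p_i$, and similarly to $\xi_i^\circ(g_k)/\eps$ with $v_i=p_i^\circ$. This proves (T1) and (T2).

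Next, the density of $P_t$ is at most $Ct^{-1/2}$, so that $G_v\one_{J'}\le C|J'|\eps^{-1}(1-v)^{-1/2}$. Thus \eqref{bern} applies to the bounded variables $\xi_i(\one_{J'})$ with $v_i=p_i|J'|/\eps+n^{-3}$, and similarly to $\xi_i^\circ(\one_{J'})$. Since $V_J\le2n_J+C\log n$ and $|J'|\le\eps$, this proves (T3). The Hawkes parameters only affect the rank $n$ from which these bounds hold, and not $\kappa$.

We turn to Lemma \ref{l:det}. By Lemma \ref{l:erg} and the Burkholder inequality, with high probability the continuous part of $X$ oscillates by at most $\Delta^{1/4}$ in every bin. As $a$ has a constant sign, $|Y_{l+1}-Y_l|$ is then $o(1)$, or $|a(Y_l)|+o(1)$, or at least $|a(Y_l)|+1/L-o(1)$, according to whether bin $l$ has zero, one or several jumps. So empty bins are correctly declared. If $Y_l\in I_7$, then by \eqref{cnt2} a bin with one jump starts within $1/(8L^2)$ of $Y_l$. The minimum in the rule is therefore within $1/(8L)+o(1)$ of $|a(Y_l)|$, and bin $l$ is declared single exactly when it has one jump. Finally, if $Y_i\in I_6$, the first nonempty bin among $i,\dots,i+K-1$ starts in $I_7$. This proves the lemma, and with it the proposition for the declared indicators. \qed

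\subsection{Proof of the upper bounds}

\subsubsection{Analytic tools}

We state three lemmas, proved in the Appendix. Write $|f|_r=\sup_{I_r}|f|$ and $\fg_t(x)=t^{-1/2}e^{-cx^2/t}$, where $c$ may decrease from line to line. Let $p_t(x,y)$ be the density of $P_t$. Define $S$ by $(\log S)'=2\chi b/\sigma^2$ and $\int\chi_0\log S=0$, where $\chi_0$ is a fixed smooth probability density supported in $A$. With $m=2S/\sigma^2$ we have $\cL f=m^{-1}(Sf')'$. Hence
\[
q_t(x,y)=p_t(x,y)/m(y)
\]
is symmetric. The functions $m$, $1/m$ and $S$ are bounded in $C^2$.

\begin{lemma}\label{l:sg}
Let $\theta\in\Theta_s$ and $0<t\le1$.
\begin{enumerate}
\item For $k\le3$ and $l\le2$, $|\partial_x^k\partial_t^lq_t(x,y)|\le Ct^{-k/2-l}\fg_t(x-y)$. Moreover $q_t(x,y)\ge ct^{-1/2}$ if $|x-y|\le3\sqrt t$.
\item $\|P_tg_k\|_{C^{s+2}}\le C$ and $\|P_tg_k-g_k\|_{C^s}\le Ct$.
\item The functions $\mu_j=\Gamma_jg_1$ satisfy $\|\mu_j\|_{C^s}\le C$, $\|\mu_j\|_{C^{s+2}}\le C/\Delta$ and $|\mu_j-\one_{j=0}\phi|_6\le C\Delta$.
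\end{enumerate}
\end{lemma}

Errors are first measured by a quantity that discounts two derivatives below the scale $\eps$:
\[
[f]_r=n^{-4}+\sup\Big\{\Big|\int f\varphi\Big|:\ \varphi\in W^{2,1}(\R),\ \operatorname{supp}\varphi\subset I_r,\ \|\varphi\|_{L^1}+\Delta\|\varphi''\|_{L^1}\le1\Big\}.
\]
These test functions also satisfy $\eps\|\varphi'\|_{L^1}\le C$. We put $\|u\|_{*,r}=|u|_r+\eps|u'|_r+\Delta|u''|_r$ and $\bar P=\int_0^1P_{v\Delta}\,dv$. Constants may depend on the radii $r<r'$.

\begin{lemma}\label{l:weak}
Let $r<r'$, let $\|f\|_{C^s}\le C$, and let $(u_v)$ be uniformly bounded functions. Then
\begin{enumerate}
\item $\int_0^1|P_{v\Delta}(fu_v)|_r\,dv\le C\log n\,[f]_{r'}\sup_v\|u_v\|_{*,r'}+Cn^{-4}$;
\item $[f]_r\le C|\bar Pf|_{r'}+Cn^{-4}$;
\item $|f|_r\le Ch^s+C(1+\Delta/h^2)[f]_{r'}$ for all small $h>0$.
\end{enumerate}
\end{lemma}

For $\theta,\tilde\theta\in\Theta_s$, a tilde marks the objects built from $\tilde\theta$. The letter $\delta$ denotes a difference, as in $\delta a=a-\tilde a$. Let
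\[
\cN_r=[\delta b]_r+[\delta(\sigma^2)]_r,\qquad\cD=\cN_5\log n .
\]

\begin{lemma}\label{l:ker}
We have $[\delta m]_5\le C\cD$ and, for $x\in I_4$, $y\in\R$ and $0<v\le1$,
\[
|\delta q_{v\Delta}(x,y)|\le\frac{C\cD}v\,\fg_{v\Delta}(x-y),\qquad
|\delta P_{v\Delta}F(x)|\le\frac{C\eps\cD}{\sqrt v}\,\|F\|_{C^2}.
\]
\end{lemma}

We shall use two elementary facts.

\emph{Iteration.} Let $Z(r)\le C$ and $z\ge n^{-4}$. If $Z(r)\le C(z+n^{-c}Z(r'))$ for all $r<r'<r_0$, with $c$ fixed, then $Z(r)\le Cz$ for each $r<r_0$. It suffices to apply the hypothesis along $\lceil4/c\rceil$ increasing radii.

\emph{From averages to suprema.} Suppose that, on an interval $J$ of length $h$, the function $f$ is within $z$ of a polynomial of degree at most $s+2$. By Markov's inequality for polynomials, on some subinterval $J_0$ of length $ch$ this polynomial keeps its sign and is at least half its maximum modulus on $J$. Therefore
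\begin{equation}\label{avg}
\sup_J|f|\le2\,\big|\text{average of $f$ over any finite family of points of }J_0\big|+3z .
\end{equation}

\subsubsection{Proof of Theorem \ref{th:up}: the general class}

The loss is bounded and $R_\nu\ge n^{-1/2}$. We may thus work on the event of Proposition \ref{p:acc}, where both the true $\theta$ and $\tilde\theta=\widehat\theta$ are accepted and belong to $\Theta_s$. The rest of the argument is deterministic. We always use a test by subtracting the residuals of $\theta$ and $\tilde\theta$, which cancels the terms $F(Y_{i+1})$. Intervals are rounded to the grid, and functions are replaced by step functions on the grid when needed. The Lipschitz constants involved are $O(n)$, so this creates errors $O(n^{-8})$, which we omit.

\paragraph{Step 1: the case $n\Delta^2\le1$.}
Take $h=h_0\vee(C\log n/T)$ with $C$ large. Let $J_0$ have length $ch$. By (T2), Lemma \ref{l:sg}(3), \eqref{cnt1} and \eqref{cnt2},
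\[
\frac1{n_{J_0}}\Big|\sum\nolimits_{J_0}D_{i,0}\,\delta a(Y_i)\Big|\le C\Delta+C\eps\sqrt{\frac{\log n}{Th}}\le Ch^s .
\]
Then \eqref{avg} gives $\|\delta a\|_A\le Ch^s\le CR_0$, which proves both bounds in this case.

\medskip
From now on $n\Delta^2>1$, so that $Th_0\ge n^{3/10}$. Let $\|f\|_{BV}$ be the supremum of $|f|$ plus its total variation, on the interval under consideration. Summation by parts, \eqref{cnt1} and \eqref{cnt2} give, for $|J|\ge ch_0$,
\begin{equation}\label{swap}
\frac1{n_J}\Big|\sum\nolimits_J(D_{i,j}-D_{i,0})f(Y_i)\Big|\le Cn^{-c}\|f\|_{BV}.
\end{equation}
We put $\fb(h)=h^s\min(1,h^2/\Delta)$ and $\eta=\fb(h_2)=\sqrt{\log n/(nh_2)}$.

\paragraph{Step 2: drift and volatility.}
By Lemma \ref{l:sg}(2), on any interval of length $h\le1$ the function $\delta P_\Delta g_k$ is within $C\Delta\fb(h)$ of a polynomial. Choose $h=h_2\eps^{-1/(s+3)}$. It tends to $0$, because $h_2\le h_0\vee\eps\le\eps^{2/(2s+1)}$. By (T1), \eqref{cnt2} and \eqref{avg},
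\[
|\delta P_\Delta g_k|_6\le C\Delta\fb(h)+C\eps\sqrt{\frac{\log n}{nh}}\le C\eps^{1+1/(2s+6)}\eta .
\]
Let $e_v=\tilde P_{(1-v)\Delta}g_k-g_k$. Duhamel's formula reads
\[
\Delta^{-1}\delta P_\Delta g_k=\bar P(\delta\cL\,g_k)+\int_0^1P_{v\Delta}\Big(\chi\,\delta b\,e_v'+\tfrac12\delta(\sigma^2)\,e_v''\Big)dv .
\]
We have $\|e_v\|_{C^2}\le C\Delta$ and $\|e_v\|_{C^4}\le C$, so $\|e_v'\|_{*,6}+\|e_v''\|_{*,6}\le C\eps$. On $I_8$ we have $\delta\cL\,g_1=\delta b$ and $\delta\cL\,g_2=2x\,\delta b+\delta(\sigma^2)$. Points 1 and 2 of Lemma \ref{l:weak} yield
\[
\cN_r\le C\eps^{-1+1/(2s+6)}\eta+C\eps\log n\,\cN_{r'},\qquad r<r'<6 .
\]
By iteration, the last term can be dropped. In particular,
\begin{equation}\label{nuis}
\eps\,\cD\log n\le C\eta .
\end{equation}

\paragraph{Step 3: the jump coefficient.}
For $\vartheta\in[0,1]$ let $\phi_\vartheta=\tilde\phi+\vartheta\,\delta a$, and put $u_v=\int_0^1(\tilde P_{(1-v)\Delta}g_1)'\circ\phi_\vartheta\,d\vartheta$. Lemma \ref{l:sg}(2) gives $\|u_v-1\|_{*,3}\le C\Delta$. We have the identity
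\[
\delta G_vg_1=P_{v\Delta}(\delta a\,u_v)+P_{v\Delta}\big[(\delta P_{(1-v)\Delta}g_1)\circ\phi\big]+\delta P_{v\Delta}\big[(\tilde P_{(1-v)\Delta}g_1)\circ\tilde\phi\big].
\]
By Lemma \ref{l:ker} and \eqref{nuis}, for $r<3$,
\begin{equation}\label{dG}
\big|\delta G_vg_1-P_{v\Delta}(\delta a\,u_v)\big|_r\le\frac{C\eta}{\sqrt{v(1-v)}} .
\end{equation}
Let $\mu=\sum_j\mu_j=\int_0^1G_vg_1\,dv$. Integrating \eqref{dG} and using Lemma \ref{l:weak}(1), we get for $r<r'<3$
\begin{equation}\label{dmu}
|\delta\mu_j|_r\le C\eta+C\log n\,[\delta a]_{r'},\qquad
|\delta\mu-\bar P\delta a|_r\le C\eta+C\Delta\log n\,[\delta a]_{r'} .
\end{equation}
By Lemma \ref{l:sg}(3), on an interval $J\subset I_r$ of length $h_2$ each $\delta\mu_j$ is within $C\eta$ of a polynomial. The $BV$ norm of this polynomial is at most $C(|\delta\mu_j|_r+\eta)$. Let $J_0$ be the subinterval attached in \eqref{avg} to the sum of these polynomials. By (T2) and \eqref{cnt2},
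\[
\frac1{n_{J_0}}\Big|\sum\nolimits_{J_0}\sum_jD_{i,j}\,\delta\mu_j(Y_i)\Big|\le C\eps\sqrt{\frac{\log n}{Th_2}}=C\eta .
\]
We replace $D_{i,j}$ by $D_{i,0}$ by applying \eqref{swap} to the polynomials. Then \eqref{avg} gives
\[
|\delta\mu|_r\le C\eta+Cn^{-c}\max_j|\delta\mu_j|_r .
\]
Together with \eqref{dmu} and Lemma \ref{l:weak}(2), this shows that $[\delta a]_r\le C\eta+Cn^{-c}[\delta a]_{r'}$ for $r<r'<3$. By iteration, and then by Lemma \ref{l:weak}(3) with $h=h_2$,
\begin{equation}\label{first}
[\delta a]_{5/2}\le C\eta,\qquad|\delta a|_2\le Ch_2^s .
\end{equation}
This proves the first bound. \qed

\subsubsection{Proof of Theorem \ref{th:up}: the invertible class}\label{s:invproof}

If $h_0\ge\eps$, then $R_1=R_2$. We therefore assume $h_0<\eps$, which implies $n\Delta^2>1$ and $h_\nu^{2s+2\nu+1}=\eps^{2\nu}h_0^{2s+1}$. Put $h=h_1$. Comparing exponents shows that $h_0\le h\le h_2\le\eps$ and $h_2^2=o(h)$. With \eqref{first}, we get
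\begin{equation}\label{rel}
\eta\le\eta_1:=\sqrt{\frac{\log n}{nh}}=\frac{h^{s+1}}\eps,\qquad
|\delta a|_2\le C\eta_1\frac\Delta{h^2},\qquad|\delta a|_2=o(h).
\end{equation}

\paragraph{A peak of $\delta a$.}
We may suppose that $\|\delta a\|_A\ge h^s$. Let $x_0$ maximise $|\delta a(x)|e^{-\operatorname{dist}(x,A)/h}$, and let $B=|\delta a(x_0)|\ge\|\delta a\|_A$. Then $\operatorname{dist}(x_0,A)\le Ch\log n$, and
\begin{equation}\label{peak}
|\delta a(z)|\le Be^{|z-x_0|/h}\ \text{ for all }z,\qquad|\delta a(z)|\ge B/2\ \text{ for }|z-x_0|\le c_1h,
\end{equation}
for some $c_1\in(0,1)$. The first inequality follows from the choice of $x_0$. With $B\ge h^s$, Taylor's formula and Markov's inequality, it gives $|\delta a'|\le CB/h$ on $[x_0-h,x_0+h]$, and the second follows. We must prove that $B\le Ch^s$, that is, $B/\eps\le C\eta_1/h$.

\paragraph{The test function.}
By \eqref{first} and interpolation, $\delta a'=o(1)$ on $U=\{|z-x_0|\le1/(4L^2)\}$. Since $\theta\in\Theta_s^{\inv}$, all the maps $\phi_\vartheta$ satisfy $|\phi_\vartheta'|\ge1/(2L)$ on $U$.

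Let $J$ be centred at $x_0$ with length $\eps$, and let $J'$ be centred at $\phi(x_0)$ with length $c_1h/(2L)$. Let $\Phi$ increase smoothly from $0$ to $1$, with $\Phi'$ supported in $J'$ and $|\Phi^{(k)}|\le Ch^{-k}$. We take
\[
F=\Delta\cL\Phi,\qquad\text{so that}\qquad\|F\|_{BV}\le C\Delta/h^2,\quad\|F\|_{L^1}\le C\Delta/h .
\]
The function $F$ is a mixture of indicators of subintervals of $J'$, of total mass at most $\|F\|_{BV}$. Hence (T3) and \eqref{cnt2} give
\begin{equation}\label{test}
\frac1{n_J}\Big|\sum\nolimits_J\sum_jD_{i,j}\,\delta\Gamma_jF(Y_i)\Big|\le\frac{C\Delta}{h^2}\,\frac{\rho(n_Jh/\eps)}{n_J}\le\frac{C\eta_1}h .
\end{equation}
Below, $x\in J$. At a negligible cost, every integral over the position $z$ before the jump contains a fixed smooth cutoff, supported in $U$ and equal to $1$ on its middle half. We do not display it. We claim that
\begin{equation}\label{claim}
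\delta\Gamma_jF(x)=-\pi_j(1)\Lambda(x)+O\Big(\frac{\eta_1}h\Big),\qquad
\Lambda(x)=\int_0^1\!\!\int p_\Delta(x,z)\,\delta a(z)\,\Phi'(\phi_\vartheta(z))\,dz\,d\vartheta .
\end{equation}
By \eqref{rel}, only the points $|z-x_0|\le c_1h$ contribute to $\Lambda$, and $\int\Phi'\circ\phi_\vartheta\asymp1$. By \eqref{peak} and Lemma \ref{l:sg}(1), $\Lambda$ has a constant sign on $J$, with $|\Lambda|\ge cB/\eps$ and $\|\Lambda\|_{BV}\le CB/\eps$. Since $\sum_j\pi_j(1)=1$, the relations \eqref{swap}, \eqref{test} and \eqref{claim} give $(c-Cn^{-c})B/\eps\le C\eta_1/h$, as required.

To prove \eqref{claim}, we first replace $\phi$ by $\tilde\phi$ in $\Gamma_jF$, and then $P$ by $\tilde P$.

\paragraph{Change of the jump map.}
Set
\[
\langle u,\Psi\rangle=\int u\,(\Psi\circ\phi-\Psi\circ\tilde\phi)=\int_0^1\!\!\int\delta a\cdot u\cdot\Psi'\circ\phi_\vartheta\,dz\,d\vartheta,
\]
and let $\varrho_v=\pi_j(v)p_{v\Delta}(x,\cdot)$ and $\Phi_v=P_{(1-v)\Delta}\Phi$. As $P_{(1-v)\Delta}F=-\partial_v\Phi_v$, the first replacement contributes $-\int_0^1\langle\varrho_v,\partial_v\Phi_v\rangle dv$. After an integration by parts on $[1/2,1]$, this equals
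\begin{equation}\label{ibp}
-\pi_j(1)\Lambda(x)+\langle\varrho_{1/2},\Phi_{1/2}\rangle-\int_0^{1/2}\langle\varrho_v,\partial_v\Phi_v\rangle\,dv+\int_{1/2}^1\langle\partial_v\varrho_v,\Phi_v\rangle\,dv .
\end{equation}
For $k\le2$, Lemma \ref{l:sg}(1) and the symmetry of $q$ give
\begin{align*}
v\le1/2:&\qquad\|\partial_z^k\varrho_v\|_{L^1}\le C(v\Delta)^{-k/2},&&
\|\partial_z^{k+1}\Phi_v\|_\infty+\|\partial_z^{k+1}\partial_v\Phi_v\|_\infty\le C\eps^{-k-1},\\
v\ge1/2:&\qquad\|\partial_z^k\partial_v\varrho_v\|_\infty\le C\eps^{-k-1},&&
\|\partial_z^{k+1}\Phi_v\|_{L^1}\le C((1-v)\Delta)^{-k/2}.
\end{align*}
For the last bound, write $\partial_z^{k+1}P_t\Phi(z)=\int\partial_z^{k+1}p_t(z,y)(\Phi(y)-\Phi(z))\,dy$ and use $\|\Phi'\|_{L^1}=1$.

Let $\bar v=v\wedge(1-v)$. In each bracket of \eqref{ibp}, the function $\varphi=u\cdot\Psi'\circ\phi_\vartheta$ then satisfies $\|\varphi\|_{L^1}\le C/\eps$ and $\Delta\|\varphi''\|_{L^1}\le C/(\eps\bar v)$. For $v\ge1/2$ this uses the change of variables $y=\phi_\vartheta(z)$. By \eqref{first} and \eqref{rel}, the bracket is at most
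\[
\frac{C\eta_1}\eps\min\Big(\frac\Delta{h^2},\frac1{\bar v}\Big)\le\frac{C\eta_1}{h\sqrt{\bar v}}
\]
in modulus. So \eqref{ibp} equals $-\pi_j(1)\Lambda(x)+O(\eta_1/h)$.

\paragraph{Change of the semigroup.}
Put
\[
Q_v(y)=\int q_{v\Delta}(x,z)\,m(z)\,q_{(1-v)\Delta}(\tilde\phi(z),y)\,dz,\qquad Q=\int_0^1\pi_j(v)Q_v\,dv,
\]
and define $\tilde Q_v$ and $\tilde Q$ with $\tilde q$ and $\tilde m$. The second replacement contributes
\begin{equation}\label{second}
\int F\,(mQ-\tilde m\tilde Q)=\int F\tilde m\,\delta Q+\int FQ\,\delta m .
\end{equation}
Invertibility gives $\int_U\fg_{v\Delta}(x-z)\fg_{(1-v)\Delta}(\tilde\phi(z)-y)\,dz\le C/\eps$. Hence $Q_v,\tilde Q_v\le C/\eps$ and $|Q_v'|\le C\eps^{-2}(1-v)^{-1/2}$, so that $\|Q\|_{BV}\le C/\eps$ on $J'$. Changing the three factors of $Q_v$ one at a time, Lemma \ref{l:ker} gives $|\delta Q_v|\le C\cD/(\eps\bar v)$. For the middle factor, we use the product of the other two as a test function for $[\delta m]_5$. Since $\cD\ge n^{-4}$,
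\[
|\delta Q|\le\frac C\eps\int_0^1\min(1,\cD/\bar v)\,dv\le\frac{C\cD\log n}\eps .
\]
By \eqref{nuis}, the first term on the right of \eqref{second} is $O(\eta_1/h)$.

For the last term we use the empty bins. Let $J''$ be centred at $\phi(x_0)$ with length $\eps$, and let $\bar q=(n^\circ_{J''})^{-1}\sum_{J''}D_i^\circ\,q_\Delta(Y_i,\cdot)$. On $J'$ we have $\bar q\ge c/\eps$ and $\|\bar q\|_{BV}\le C/\eps$. Thus $F_0=FQ/\bar q$ obeys the same $BV$ and $L^1$ bounds as $F$. The first test of (T3) and Lemma \ref{l:ker} give
\[
\Big|\int FQ\,\delta m\Big|\le\Big|\int F_0\,\delta(m\bar q)\Big|+\Big|\int F_0\,\tilde m\,\delta\bar q\Big|
\le\frac{C\Delta}{h^2}\,\frac{h\eta_1}\eps+\frac{C\Delta}h\,\frac\cD\eps\le\frac{C\eta_1}h .
\]
This proves \eqref{claim} and the theorem. \qed

\subsubsection{Proof of Theorem \ref{th:times}(2)}

When $D_{i,0}=1$, let $v_i$ be the relative position of the jump, which is now observed. We add one family of tests. For each grid interval $J\subset I_6$ and each dyadic $v_0\in[1/n,1/4]$, consider the $i\in\cI$ with $Y_i\in J$, $D_{i,0}=1$ and $v_0<v_i\le2v_0$, and let $n_{J,v_0}$ be their number. We require that the sum of $g_1(Y_{i+1})-G_{v_i}g_1(Y_i)$ over these indices be at most $\kappa\eps\rho(n_{J,v_0})$ in modulus. The proof of Proposition \ref{p:acc} applies, with $\int_{v_0}^{2v_0}w_i\asymp v_0p_i$ in place of $p_i$. With high probability the true $\theta$ passes these tests, and $n_{J,v_0}\ge cT|J|v_0$ whenever $T|J|v_0\ge C\log n$.

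Only the case $h_0<\eps$ is new. The relations \eqref{rel} and \eqref{peak} did not use invertibility. Take $J=\{|x-x_0|\le c_1h/2\}$ and $v_0\asymp c_2h^2/\Delta$. If $c_2$ is small enough, \eqref{peak} and the Gaussian bound show that $P_{v\Delta}(\delta a\,u_v)$ has the sign of $\delta a(x_0)$ and modulus at least $B/4$ on $J$, for all $v\le2v_0$. Moreover $n_{J,v_0}\ge cnh^3$, since $nh^3\ge n^{2/5}$. The new test and \eqref{dG} give
\[
B\le C\eps\sqrt{\frac{\log n}{nh^3}}+\frac{C\eta}{\sqrt{v_0}}\le\frac{C\eps\eta_1}h=Ch^s .
\]
This is the announced bound. \qed

\subsection{Proof of the lower bounds}

We prove Theorem \ref{th:low} and Theorem \ref{th:times}(1) together.

\paragraph{The hypotheses.}
Choose $x_*$ and $0<d<1/100$ with $[x_*-4d,x_*+4d]\subset A$, and let $k_0=\lceil2/\gamma\rceil$. Take $\sigma=1$ and a smooth $b$ that vanishes for $|x-x_*|\le3k_0$ and equals $-x$ for large $|x|$.

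For $\nu=1$, let $a_*=1$. For $\nu=2$, let $a_*(x)=1-(x-x_*)\chi_*(x)$, where $\chi_*$ is smooth with values in $[0,1]$, equals $1$ for $|x-x_*|\le3d$ and vanishes for $|x-x_*|\ge4d$. In both cases the jump map is affine with slope $2-\nu$ on $\{|x-x_*|\le3d\}$.

Let $\psi$ be smooth, odd and supported in $(-1,1)$, with $\|\psi\|_\infty=1$ and $\int z\psi(z)\,dz=0$. Place $\mathsf m=\lfloor d/h\rfloor$ disjoint \emph{cells} $(z_k-h,z_k+h)$ in $[x_*-d,x_*+d]$, and set
\[
a_\omega(x)=a_*(x)+c_0h^s\sum_{k=1}^{\mathsf m}\omega_k\,\psi\Big(\frac{x-z_k}h\Big),\qquad\omega\in\{-1,1\}^{\mathsf m},\quad0<c_0\le1 .
\]
Our values of $h$ will satisfy $\log\mathsf m\asymp\log n$. For $L$ large these triples belong to $\Theta_s$, and to $\Theta_s^{\inv}$ when $\nu=1$. Two distinct $a_\omega$ are at distance $2c_0h^s$.

Let $\Q_\omega$ be the law under which $X_0$ is uniform on $[0,1]$ and independent of $N$. By Lemma \ref{l:erg}(3), the stationary law of $(N,(X_t)_{t\ge0})$ dominates $c\one_{E_0}\Q_\omega$. It is thus enough to find, for any estimator, an $\omega$ such that
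\begin{equation}\label{goal}
\Q_\omega\big(E_0\cap\{\|\check a-a_\omega\|_A\ge c_0h^s\}\big)\ge c .
\end{equation}
We borrow an argument from the proof of Lemma 2.2 in \cite{ADGL}. Let $t'$ be the last jump time in $(0,t)$, or $0$ if there is none. Given $N$ and the path up to $t'$, the variable $X_{t-}$ has a density that is bounded on compact sets by
\begin{equation}\label{dens}
C\big(1+(t-t')^{-1/2}\big).
\end{equation}
The first two factorial moment densities of $\bar N$ are bounded. Hence the sum of \eqref{dens} over the jump times $t\le T$ has mean at most $CT$. The same holds for the sum over the left endpoints $t>0$ of the nonempty bins.

\paragraph{The term $(\log n/T)^s$.}
Take $\nu=1$ and $h=c_3\log n/T$. Call a cell \emph{unvisited} as long as no jump has started from it. If $u$ cells are unvisited, the next jump visits one of them with conditional probability at most $2hu$ times \eqref{dens}. It then decreases the quantity $1+\frac12+\dots+\frac1u$ by $1/u$. The expected total decrease is therefore at most $ChT$. So all cells are visited by time $T$ with probability at most $ChT/\log\mathsf m$, which is less than $\P(E_0)/2$ for small $c_3$.

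Fix $(X_0,W,N)$. On the set of those $\omega$ that leave a cell unvisited, change the sign of the first such cell. This does not change the path on $[0,T]$, so it is an involution. The estimator errs by at least $c_0h^s$ for one member of each pair. Averaging over $\omega$ gives \eqref{goal}, even if $N$ is observed.

\paragraph{The term $h_\nu^s$: side information.}
Take $h=h_\nu$. We may assume that $h\ge\log n/T$. If $\Delta\le\Delta_*$, then $h_1=h_2=h_0\ge\eps$ and it suffices to treat $\nu=1$. In this case we give the statistician $\mathcal V=N$.

If $\Delta>\Delta_*$, then $h<\eps$. We now let $\mathcal V$ consist of the family trees of the clusters that meet $(0,T]$, with the type and the bin of each point. For the points in $(0,T]$, it also contains their order within their bin. Given a typed tree, the times of its points have an intensity proportional to
\[
\prod_{\text{edges}}e^{-\alpha(t_{\rm child}-t_{\rm parent})}\,\one_{t_{\rm child}>t_{\rm parent}} .
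\]
Given $\mathcal V$, this product factorises over the bins. The relative positions $v_1<\dots<v_k$ in different bins of $(0,T]$ are therefore independent. Their density is proportional to $\exp(\alpha\Delta\sum_le_lv_l)$, where $e_l$ is the number of children of the point, minus one if it is not an immigrant.

With probability tending to one, no bin has more than $k_0$ points, since $n\Delta^{k_0}\to0$, and no point of $(0,T]$ has more than $1/\Delta$ children. The conditional density $w$ of each $v_l$ then satisfies
\begin{equation}\label{w}
|w|+|w'|\le C\ \text{ on }[0,1],\qquad w\ge c\ \text{ on }[1/20,1/10].
\end{equation}
For either choice of $\mathcal V$, its law does not depend on $\omega$, and given $\mathcal V$ the sequence $(Y_i)$ is a Markov chain.

\paragraph{Reduction to one jump.}
Consider a bin with $k\le k_0$ jumps, started from $x$, and let $W$ denote the Brownian increment since the beginning of the bin. Outside a negligible event, $W$ oscillates by less than $d/2$.

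Suppose that $|x+l-1-x_*|\le2d$ for some, necessarily unique, $l\le k$. The drift then vanishes along the path, jump $l$ starts within $3d$ of $x_*$, and all other jumps have size $1$. The endpoint is
\begin{equation}\label{ideal}
\phi_\omega(x+l-1+W_{v_l\Delta})+W_\Delta-W_{v_l\Delta}+k-l,
\end{equation}
where $\phi_\omega$ is the affine map of slope $2-\nu$ described above, plus the bumps. If there is no such $l$, no jump starts from a cell, and the endpoint is the same as with $a_*$.

Define $\Q'_\omega$ by using exactly \eqref{ideal} in the first case and the transition of $a_*$ in the second. On the exceptional values of $\mathcal V$, we use $a_*$ throughout. As laws of $(\mathcal V,Y)$, the measures $\Q_\omega$ and $\Q'_\omega$ are at total variation distance $o(1)$. Given a non-exceptional $\mathcal V$, this distance is negligible.

Let $\omega^0=(1,\dots,1)$, and let $\omega^k$ differ from it in the $k$-th sign only. We centre \eqref{ideal} at the $k$-th cell and divide lengths by $\eps$. The bump becomes $f=\beta\psi(\cdot/\ell)$, with
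\[
\ell=h/\eps,\qquad\beta=c_0h^s/\eps .
\]
We have $\beta/\ell\to0$. We also have $\beta\le1$: when $\ell\ge1$, this follows from $h^{2s}=\log n/(nh)\le\Delta$. The two transitions become the laws $p_\pm(x,\cdot)$ of
\[
(2-\nu)Z+f_\pm(Z)+\sqrt{1-v}\,Z',
\]
where, given $v$, the variables $Z\sim\mathrm N(x,v)$ and $Z'\sim\mathrm N(0,1)$ are independent. The functions $f_\pm$ equal $\pm f$ on $[-\ell,\ell]$ and coincide elsewhere. They satisfy $|f_\pm|\le\beta$ and $|f'_\pm|\le C\beta/\ell$. The following bound on the Kullback divergence is proved in the Appendix.

\begin{lemma}\label{l:kl}
Suppose either that $\ell\ge1$, $\nu=1$ and $v\in(0,1)$ is deterministic, or that $\ell<1$ and $v$ has a density satisfying \eqref{w}. Then $\mathcal K(x)=\mathrm{KL}(p_-(x,\cdot),p_+(x,\cdot))$ satisfies
\[
\sup\mathcal K\le C,\qquad\int\mathcal K(x)\,dx\le C\beta^2\ell\min(1,\ell)^{2\nu}.
\]
\end{lemma}

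\paragraph{Conclusion.}
We apply the chain rule given $\mathcal V$. As $\mathcal K$ is bounded, the expectations can be computed under $\Q_{\omega^k}$, where \eqref{dens} applies. By \eqref{hnu},
\[
\mathrm{KL}(\Q'_{\omega^k},\Q'_{\omega^0})\le CT\eps\,\beta^2\ell\min(1,\ell)^{2\nu}+o(1)=Cc_0^2\log n+o(1).
\]
By Fano's inequality \cite[Section 2.7]{Tsy}, any test between $\omega^1,\dots,\omega^{\mathsf m}$ has an average error probability of at least $1-(Cc_0^2\log n+1)/\log\mathsf m-o(1)$ under the laws $\Q_{\omega^k}$. For small $c_0$ this exceeds $1-\P(E_0)/2$. Applied to the test that selects the $a_{\omega^k}$ nearest to $\check a$, this gives \eqref{goal}. \qed

\appendix
\section{Appendix}\label{s:app}

\subsection{Proof of Lemma \ref{l:erg}}

Let $V(x)=\sqrt{1+x^2}$. Then $bV'+\frac12\sigma^2V''\le C-V/L$, and a jump increases $V$ by at most $L$. Apply It\^o's formula from a time tending to $-\infty$. By stationarity,
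\[
V(X_t)\le C+L\int_{-\infty}^te^{-(t-u)/L}\,d\bar N_u+\int_{-\infty}^te^{-(t-u)/L}(\sigma V')(X_u)\,dW_u .
\]
The last term has a bounded bracket and is centred given $N$. Point 1 follows.

By the Lamperti transform and Girsanov's theorem, the diffusion without jumps has a transition density bounded below on compact sets, uniformly for times in $[1,2]$ and for $\theta\in\Theta_2$. Let $E_0$ be the event that there is no jump in $(-1,0]$ and that the first integral above, at $t=-1$, is at most a large constant. It has positive probability. On $E_0$, we have $|X_{-1}|\le C$ with conditional probability at least $1/2$. Point 3 follows.

For point 2, split $\cI$ into $\lceil1/(K\Delta)\rceil$ arithmetic progressions. Each has a time spacing in $[1,2]$ and a number of terms of order $T$. Fix one of them, with times $t_l$. For $C_1$ large, the generator of $(X,\lambda)$ applied to $\mathcal U=V(X)+C_1\langle\mathbf e,\lambda\rangle$ is at most $C-c\,\mathcal U$. Hence $\E[\mathcal U_{t_{l+1}}|\cF_{t_l}]\le(1-c)\,\mathcal U_{t_l}+C$. Summing over $l$, we see that $c\sum_l\mathcal U_{t_l}$ is at most $\mathcal U_{t_0}+CT$ plus a martingale whose increments have bounded moments of every order. By Burkholder's inequality and $T\ge n^\gamma$, we get $\sum_l\mathcal U_{t_l}\le CT$ with probability at least $1-Cn^{-2}$. At least half of the $t_l$ then satisfy $\mathcal U_{t_l}\le C_2$.

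From such a time, there is no jump before $t_{l+1}$ with probability at least $c$. So $X_{t_{l+1}}\in J$ with conditional probability at least $c|J|$, and
\[
\exp\sum_l\Big(c|J|\,\one_{\mathcal U_{t_l}\le C_2}-\one_J(X_{t_{l+1}})\Big)
\]
is a supermartingale, for a smaller $c$. Outside a further event of probability $e^{-cT|J|}$, the progression thus visits $J$ at least $cT|J|$ times. A union bound over the progressions and the grid intervals ends the proof. \qed

\subsection{Proof of Lemma \ref{l:sg}}

\emph{Point 1.} For bounded H\"older coefficients with $\sigma$ bounded below, the upper bounds with $k+2l\le2$ are classical \cite[Chapter IV, (13.1)]{LSU}. Writing $P_t=P_{t/3}P_{t/3}P_{t/3}$ and placing the derivatives on different factors gives $k\le2$, $l\le2$. Differentiating $\partial_x^2q=2\sigma^{-2}(\partial_tq-\chi b\,\partial_xq)$ gives $k=3$. The lower bound follows from the Lamperti transform and Girsanov's theorem.

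\emph{Point 2.} Solving for $f''$ shows that
\begin{equation}\label{ode}
\|f\|_{C^{u+2}}\asymp\|f\|_\infty+\|\cL f\|_{C^u},\qquad0<u\le s .
\end{equation}
The flow of the diffusion and its derivative are Lipschitz functions of the starting point, in every $L^p$. Hence $\|P_tf\|_{C^u}\le C\|f\|_{C^u}$ for $u\le2$. By \eqref{ode} and $\cL P_t=P_t\cL$, this extends to $u\le s+2$. It remains to write $P_tg_k-g_k=\int_0^tP_u\cL g_k\,du$.

\emph{Point 3.} The function $F_v=\pi_j(v)(P_{(1-v)\Delta}g_1)\circ\phi$ and its derivative in $v$ are bounded in $C^s$. Therefore so are $\mu_j=\int_0^1P_{v\Delta}F_v\,dv$ and
\[
\Delta\cL\mu_j=P_\Delta F_1-F_0-\int_0^1P_{v\Delta}\,\partial_vF_v\,dv .
\]
By \eqref{ode}, $\|\mu_j\|_{C^{s+2}}\le C/\Delta$. Finally, $G_vg_1=g_1\circ\phi+O(\Delta)$, because $g_1$ and $g_1\circ\phi$ are bounded in $C^2$. \qed

\subsection{Proof of Lemma \ref{l:weak}}

\emph{Point 1.} Let $x\in I_r$. At a negligible cost, multiply $\varphi=p_{v\Delta}(x,\cdot)u_v$ by a smooth cutoff supported in $I_{r'}$ and equal to $1$ on $I_{(r+r')/2}$. By Lemma \ref{l:sg}(1), $\|\varphi\|_{L^1}+\Delta\|\varphi''\|_{L^1}\le C\|u_v\|_{*,r'}/v$. Use this for $v\ge n^{-4}$, and the boundedness of $fu_v$ for smaller $v$.

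\emph{Point 2.} We have $f=P_\Delta f-\Delta\cL\bar Pf$, and the test functions satisfy $\Delta\|\cL^*\varphi\|_{L^1}\le C$. Thus
\[
[f]_r\le n^{-4}+|P_\Delta f|_r+C|\bar Pf|_r,
\]
and it remains to bound $P_\Delta f$. Fix $x\in I_r$ and put
\[
F(t)=P_{t\Delta}f(x),\qquad\bar F(t)=\int_t^{t+1}F=P_{t\Delta}\bar Pf(x),\qquad k_*=\lceil1/\eps\rceil .
\]
We have $F(k+1)-F(k)=\bar F'(k)$. Summing over $1\le k<k_*$ and comparing the sum with an integral,
\[
|F(1)|\le|\bar F(1)|+\int_1^{k_*}|\bar F''(t)|\,dt+|F(k_*)-\bar F(k_*)| .
\]
All times $t\Delta$ are $O(\eps)$, so the contribution of the complement of $I_{r''}$ is negligible for any $r''\in(r,r')$. Up to such terms, Lemma \ref{l:sg}(1) gives $|\bar F(1)|\le|\bar Pf|_{r'}$ and $|\bar F''(t)|\le Ct^{-2}|\bar Pf|_{r'}$. Writing $F(t)=P_{(t-1)\Delta}P_\Delta f(x)$, it also gives $|F'|\le C\eps|P_\Delta f|_{r''}$ on $[k_*,k_*+1]$. Hence
\[
|P_\Delta f|_r\le C|\bar Pf|_{r'}+Cn^{-4}+C\eps|P_\Delta f|_{r''},
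\]
and we conclude by iteration.

\emph{Point 3.} Convolve $f$ with a smooth compactly supported kernel of order $\underline s$ and bandwidth $h$, and use this kernel as a test function. \qed

\subsection{Proof of Lemma \ref{l:ker}}

Multiplication by a function bounded in $C^2$ increases $[\cdot]_5$ by at most a constant factor. Hence $[\delta(2b/\sigma^2)]_5\le C\cN_5$. Let $\varphi$ be supported in $I_5$, and let $\Psi$ be the primitive of $\varphi-\chi_0\int\varphi$ supported in $I_5$. By the normalisation of $S$,
$\int\varphi\,\delta\log S=-\int\Psi\,\delta(2b/\sigma^2)$.
Since $\delta S=\delta\log S\cdot\int_0^1S^\vartheta\tilde S^{1-\vartheta}d\vartheta$, we obtain
\begin{equation}\label{dS}
\Big|\int\varphi\,\delta S\Big|\le C\cN_5\big(\|\varphi\|_{L^1}+\Delta\|\varphi'\|_{L^1}\big),\qquad[\delta m]_5\le C\cN_5 .
\end{equation}

Let $t=v\Delta$ and, for $0<\tau<t$, let $u=q_\tau(x,\cdot)$ and $\tilde u=\tilde q_{t-\tau}(\cdot,y)$. Then $m\,\partial_\tau u=(Su')'$ and $\tilde m\,\partial_\tau\tilde u=-(\tilde S\tilde u')'$. Differentiating $\int mu\tilde u$ on $(0,t/2)$ and $\int\tilde mu\tilde u$ on $(t/2,t)$, we find
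\[
\delta q_t(x,y)=-\int\delta m\,u\tilde u\Big|_{\tau=t/2}-\int_0^t\!\!\int\delta S\,u'\tilde u'
+\int_0^{t/2}\!\!\int\delta m\,u\,\partial_\tau\tilde u-\int_{t/2}^t\!\int\delta m\,\tilde u\,\partial_\tau u .
\]
As $x\in I_4$, cutting off the space integrals to $I_5$ costs a negligible multiple of $\fg_t(x-y)$. We use \eqref{dS}, Lemma \ref{l:sg}(1) and $\fg_\tau*\fg_{t-\tau}\le C\fg_t$. The first term is at most $C\cN_5(\Delta/t)\fg_t(x-y)$. With $\bar\tau=\tau\wedge(t-\tau)$, each of the other space integrals is at most
\[
C\min\Big(\frac{\cN_5\Delta}{t\bar\tau},\frac1{\sqrt{t\bar\tau}}\Big)\fg_t(x-y),
\]
where the second bound only uses that $\delta m$ and $\delta S$ are bounded. Integrate the first bound over $\bar\tau\ge tn^{-8}$ and the second over the rest. This gives the estimate of $\delta q$.

Finally, $\delta P_t1=0$, so
\[
\delta P_tF(x)=\int\big(\tilde m(y)\,\delta q_t(x,y)+q_t(x,y)\,\delta m(y)\big)(F(y)-F(x))\,dy .
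\]
Let $\|F\|_{C^2}\le1$. The first part is at most $C\cD\sqrt t/v$. For the second, $\varphi=q_t(x,\cdot)(F-F(x))$ satisfies $\|\varphi\|_{L^1}+\Delta\|\varphi''\|_{L^1}\le C\Delta/\sqrt t$. Both parts are $O(\eps\cD/\sqrt v)$. \qed

\subsection{Proof of Lemma \ref{l:kl}}

\emph{The case $\ell\ge1$.} If $v\le1/2$, revealing $Z$ gives $\mathcal K(x)\le4\E f(Z)^2$. If $v>1/2$, we discard $Z'$ and write $(\mathrm{id}+f_+)^{-1}\circ(\mathrm{id}+f_-)=\mathrm{id}+u$. The function $u$ is supported in $[-\ell,\ell]$, with $|u|\le C\beta$ and $|u'|\le C\beta/\ell=o(1)$. Then $\mathcal K(x)$ is at most the divergence of $Z+u(Z)$ from $Z$. By Gaussian integration by parts, this equals
\[
\E\Big[\frac{u(Z)^2}{2v}+u'(Z)-\log(1+u'(Z))\Big].
\]
In both cases $\mathcal K(x)\le C\beta^2\P(|Z|\le\ell)$, whose integral in $x$ is $2C\beta^2\ell$.

\emph{The case $\ell<1$.} Let $\fn_v$ be the centred Gaussian density of variance $v$, and
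\[
H(x,y)=\int_0^1w(v)\,\fn_v(x)\,\fn_{1-v}(y)\,dv,\qquad\text{so that}\qquad
p_\pm(x,y)=\int H\big(z-x,\,y-(2-\nu)z-f_\pm(z)\big)dz .
\]
The function $H$ is continuous and even in each variable, and $\partial_2H$ is continuous in $x$ for $y\ne0$. We claim that, off the axes, the derivatives of $H$ of order at most three are bounded by
\begin{equation}\label{Hb}
C(1+|x|+|y|)^Ce^{-(|x|+|y|)^2/2}.
\end{equation}
Let $x,y>0$. By a partition of unity and symmetry, we may assume that $w$ vanishes on $[2/3,1]$. Derivatives in $y$ then only produce polynomial factors. Two derivatives in $x$ are removed by $\partial_x^2\fn_v=2\partial_v\fn_v$ and an integration by parts, without boundary terms. It remains to note that
\[
\int_0^1|\fn_v'(x)|\,\fn_{1-v}(y)\,dv=\fn_1(x+y),\qquad\int_0^1\fn_v(x)\,\fn_{1-v}(y)\,dv=\int_{x+y}^\infty\fn_1 .
\]
The first identity holds because $v\mapsto|\fn_v'(x)|$ is the density of the Brownian hitting time of $x$. The second follows by integration in $x$. This proves \eqref{Hb}.

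Let $\mathcal E=\exp(-\frac25(|x|+|y|)^2)$. The bound \eqref{Hb} is at most $C\mathcal E$ at all points within a bounded distance of $(-x,y)$. Restricting to $v\in[1/20,1/10]$ and $|Z-x|\le1$ shows that $p_+(x,y)\ge c\,\mathcal E^{3/2}$. Moreover,
\begin{equation}\label{diff}
(p_--p_+)(x,y)=\int_{-1}^1\!\int_{-\ell}^\ell f(z)\,\partial_2H\big(z-x,\,y-(2-\nu)z+\vartheta f(z)\big)\,dz\,d\vartheta .
\end{equation}
Let $\Sigma=\{|x|\le\ell\}\cup\{|y|\le2\ell\}$. Outside $\Sigma$, the argument of $\partial_2H$ stays in one open quadrant, because $\beta\le\ell$. We show that
\begin{equation}\label{pt}
|p_--p_+|\le C\beta\ell^\nu(\one_\Sigma+\ell)\,\mathcal E .
\end{equation}

For $\nu=1$, \eqref{diff} is at most $C\beta\ell\,\mathcal E$ everywhere. Outside $\Sigma$, the factor $\partial_2H$ is constant up to $O(\ell\mathcal E)$, and $\int f=0$. This gives the additional factor $\ell$.

For $\nu=2$, the integral \eqref{diff} vanishes if $z-x$ is replaced by $-x$. This is seen from the change $(z,\vartheta)\mapsto(-z,-\vartheta)$, as $f$ is odd. We may therefore replace $\partial_2H$ in \eqref{diff} by
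\[
\partial_2H\big(z-x,y+\vartheta f(z)\big)-\partial_2H\big(-x,y+\vartheta f(z)\big).
\]
This difference is $O(\ell\mathcal E)$ almost everywhere. Outside $\Sigma$ it equals $z\,\partial_1\partial_2H(-x,y)+O(\ell^2\mathcal E)$, and $\int zf(z)\,dz=0$. This proves \eqref{pt}.

Bounding the Kullback divergence by the $\chi^2$ divergence, we obtain
\[
\mathcal K(x)\le C\beta^2\ell^{2\nu}\int(\one_\Sigma+\ell^2)\,\mathcal E^{1/2}\,dy .
\]
The right-hand side is bounded, and its integral in $x$ is at most $C\beta^2\ell^{2\nu+1}$. \qed

\end{document}
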